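# Tight Lower Bounds for Set Cover with Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In chance-constrained set cover we are given an explicit list of demand scenarios, and must buy sets that completely cover a random scenario with probability $\rho$. Goyal and Ravi showed that this problem is as hard as Dense $k$-Subgraph. They also showed that threshold rounding reaches the lower reliability $(\rho-\epsilon)/(1-\epsilon)$ at $(1+\ln n)/\epsilon$ times the optimal cost, where $n$ is the number of elements. We prove that unless $\mathsf{P}=\mathsf{NP}$ this factor is optimal, including its leading constant, for all fixed $0<\epsilon<\rho<1$.

For scenarios of at most $s$ elements we determine the whole trade-off between cost and reliability. For fixed $s$ and a fixed cost factor $g\ge 1$, the threshold reliability is the lower convex envelope of $(1-\exp(-gz))^s$, evaluated at $z=\rho$. Randomized rounding attains it up to arbitrarily small constant losses in cost and reliability. Exceeding it by any constant is NP-hard.

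When the chance constraint must hold strictly, we show that every polylogarithmic approximation is NP-hard. Unless NP has quasi-polynomial time algorithms, we also exclude a factor $2^{\log^{1-\gamma}N}$ for every $\gamma>0$, where $N$ is the input length, even with at most two elements per scenario.

## 1 Introduction

A chance constraint lets a planner give up on scenarios of small total probability in exchange for a cheaper solution. An approximation algorithm can then fall short in two ways: it can spend more than the optimum, and it can serve fewer scenarios than required. We ask how much of one loss is needed to avoid the other.

As an example, suppose that each scenario demands two elements, and that some collection of sets of cost $B$ serves 90% of the scenarios. What can an efficient algorithm guarantee with a budget of $3B$? Our results place the threshold at about 81%. If the algorithm must serve the full 90%, then even a budget of $2^{\log^{0.99}N}B$ is too small, unless NP has quasi-polynomial time algorithms.

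The difficulty in proving such bounds is that a scenario counts only when all its elements are covered. A solution may therefore gain by spending its whole budget on a small part of the instance, and the usual set cover reductions do not prevent this. We reduce from projection games in which almost every local test sees the same distribution of spending.

### 1.1 Previous Work

Goyal and Ravi [10] studied one-stage and two-stage covering problems with chance constraints. They reduced the minimization form of Dense $k$-Subgraph (DkS) to the strict problem with two elements per scenario. Their bicriteria algorithm [10, Theorem A.1], combined with the greedy algorithm [5], has cost factor $(1+\ln n)/\epsilon$ at reliability
$$\rho_\epsilon=\frac{\rho-\epsilon}{1-\epsilon}.$$
Swamy [20] obtained a similar trade-off for black-box distributions.

Large hardness factors for DkS rest on assumptions stronger than ours. Manurangsi [13] obtains $2^{\log^{1-\gamma}N}$ if 3SAT needs nearly exponential time; see [14, Section 5] for this form of the result. Polynomial factors follow from planted-subgraph conjectures [4], and tight bounds for related cardinality-constrained problems follow from the Small-Set Expansion Hypothesis [9]. Recent work [18], relying on a preprint on Sparsest Cut, derives NP-hardness of DkS for some constant factor. Under $\mathsf{P}\neq\mathsf{NP}$, the best bounds we know of for the chance-constrained problem are those inherited from set cover and maximum coverage [6, 7, 16]. They do not account for the factor $1/\epsilon$.

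Our gadget modifies that of Feige [7], which has also been adapted to concave coverage objectives [2]. Composing a game with a sampler comes from Moshkovitz's fortification [15]. Bounding covers of a product by fractional covers is classical; see [12]. Lemma 4.4 uses the parallelization method of Lapidot and Shamir [11] and Feige and Lovász [8], with a packing of many evaluations into one field element in the spirit of [3].

### 1.2 Our Contributions

Write $\mathsf{QP}$ for deterministic quasi-polynomial time. The reliability $\rho\in(0,1)$ is an arbitrary fixed rational.

1. **The exact trade-off.** Let $\Phi_{s,g}$ be the largest convex function on $[0,1]$ that lies below
$$\varphi_{s,g}(z)=(1-\exp(-gz))^s .$$
For fixed scenario size $s$ and cost factor $g\geq 1$, reliability $\Phi_{s,g}(\rho)+\eta$ is NP-hard to reach for every $\eta>0$ (Theorem 2.1). A randomized algorithm reaches expected reliability $\Phi_{s,g}(\rho)-\eta$ with cost factor $(1+\eta)g$ (Theorem A.1). The case $s=1$ is Feige's bound $(1-\exp(-g))\rho$.

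2. **Threshold rounding is optimal.** For unrestricted scenarios and fixed $0<\epsilon<\rho$, reaching reliability $\rho_\epsilon$ with cost factor $(1-\eta)(\ln n)/\epsilon$ is NP-hard (Theorem 3.1).

3. **Vanishing violation.** For fixed $s\ge2$ and $\epsilon\to0$, the best cost factor at reliability $\rho_\epsilon$ is $(1+o(1))\,\kappa_s\,\epsilon^{-1+1/s}$, where $\kappa_s=(s-1)^{1-1/s}/s$. The lower bound holds down to $\epsilon=2^{-\log^{1-\gamma}N}$ unless $\mathsf{NP}\subseteq\mathsf{QP}$ (Theorem 4.2). The upper bound is for expected reliability (Corollary A.2).

4. **Strict constraints.** Every factor $\log^C N$ is NP-hard, with a scenario size depending only on $C$ (Theorem 4.1). With two elements per scenario, the factor $2^{\log^{1-\gamma}N}$ is impossible unless $\mathsf{NP}\subseteq\mathsf{QP}$ (Corollary 4.3).

| Scenario size | Reliability | Cost factor excluded | Assumption |
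|---|---|---|---|
| fixed $s$ | $\Phi_{s,g}(\rho)+\eta$ | $g$ (tight) | $\mathsf{P}\ne\mathsf{NP}$ |
| unrestricted | $\rho_\epsilon$ | $(1-\eta)(\ln n)/\epsilon$ (tight) | $\mathsf{P}\ne\mathsf{NP}$ |
| fixed $s\ge2$ | $\rho_\epsilon$ | $(1-\eta)\kappa_s\epsilon^{-1+1/s}$ (tight as $\epsilon\to0$) | $\mathsf{NP}\not\subseteq\mathsf{QP}$ |
| $s(C)$ | $\rho$ | $\log^CN$ | $\mathsf{P}\ne\mathsf{NP}$ |
| 2 | $\rho$ | $2^{\log^{1-\gamma}N}$ | $\mathsf{NP}\not\subseteq\mathsf{QP}$ |

Table 1: Lower bounds for explicit scenarios

All the lower bounds carry over to the two-stage problem of [10], because a large enough inflation factor makes any recourse purchase exceed the budget. The reductions are deterministic, so they also apply to randomized algorithms under the corresponding assumptions. They use general set systems, and we make no claim about vertex cover, Steiner tree or DkS.

**Outline.** Section 2 proves the lower bound for the exact trade-off. Section 3 treats threshold rounding, and Section 4 treats strict and nearly strict constraints. The matching algorithm is in Appendix A.

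## 2 Hardness of Approximation

**Problem Definition** An instance of Explicit 1-CCSCP has a universe $U$ of $n$ elements, a family $\mathcal S$ of subsets with costs $c_S\geq 0$, and scenarios $A_1,\dots,A_l\subseteq U$ with probabilities $p_1,\dots,p_l$. A collection of sets *satisfies* a scenario if it covers all its elements. Its *reliability* is the total probability of the scenarios it satisfies. We write $\mathsf{OPT}$ for the least cost of a collection with reliability at least $\rho$.

We allow empty scenarios and elements that lie in no set. The latter can be avoided by adding $U$ to $\mathcal S$ at a prohibitive cost.

**Theorem 2.1** *Fix an integer $s\ge1$ and constants $g\ge1$, $\rho\in(0,1)$ and $\eta>0$. Given an integer $B$ and an instance with unit costs and pairwise disjoint scenarios of $s$ elements, it is NP-hard to distinguish the following cases.*

1. *Some $B$ sets have reliability at least $\rho$.*
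2. *Every collection of at most $gB$ sets has reliability less than $\Phi_{s,g}(\rho)+\eta$.*

### 2.1 Mixing Projection Games

A *projection game* has left vertices $X$, right vertices $Y$, a nonempty label set $\Sigma_u$ for each $u\in X$, and a label set $\Gamma$ for the right vertices. Its *edges* form a multiset of triples $(u,v,\pi)$ with $\pi:\Sigma_u\to\Gamma$. Random vertices are always endpoints of a uniformly random edge, and we require the left endpoint to be uniform on $X$. A labeling $(a_u),(b_v)$ satisfies an edge if $\pi(a_u)=b_v$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

The game is *$\delta$-mixing* if every $f:Y\to\mathbb R$ satisfies
$$\operatorname{Var}\big(\mathbb E[f(v)\mid u]\big)\le\delta\operatorname{Var}f(v).$$
A *$\delta$-game for* a 3CNF formula $\psi$ is a $\delta$-mixing game whose value is 1 if $\psi$ is satisfiable, and at most $\delta$ otherwise. Throughout, $M$ is the size of $\psi$, which we may assume is large.

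We use the following form of the theorem of Moshkovitz and Raz [17] (see also [16]). For $1/\log^2M\le\delta\le1/2$, one can construct a regular projection game with $\mathrm{poly}(M)$ edges and $2^{\mathrm{poly}(1/\delta)}$ labels, in time polynomial in these bounds, whose value is 1 if $\psi$ is satisfiable and at most $\delta$ otherwise.

**Lemma 2.2** *For $1/\log M\le\delta\le1/2$, a $\delta$-game for $\psi$ with $2^{\mathrm{poly}(1/\delta)}$ labels can be constructed in time $\mathrm{poly}(M)\,2^{\mathrm{poly}(1/\delta)}$.*

**Proof:** Start from the Moshkovitz–Raz game with error $\delta/2$ and left side $X_0$. Let $D=\lceil1/\delta\rceil$, and let $p$ be the least prime that is at least $\max(D,|X_0|)$. Fix a map $\iota:\mathbb F_p\to X_0$ whose fibers have size at most $2p/|X_0|$.

The new left vertices are the pairs $(\alpha,\beta)\in\mathbb F_p^2$. A label of such a pair lists a label for each $u_j=\iota(\alpha+\beta j)$, $0\le j<D$. For each $j$ and each old edge $(u_j,v,\pi)$, a new edge joins $(\alpha,\beta)$ to $v$ and applies $\pi$ to the $j$th entry.

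Value 1 is preserved. Each $u_j$ takes any given value with probability at most $2/|X_0|$. So, for a fixed right labeling, the best fraction of satisfied edges at most doubles. Finally, $\mathbb E[f(v)\mid\alpha,\beta]$ is an average of $D$ pairwise independent, identically distributed terms, one for each $u_j$. Each term has variance at most $\operatorname{Var}f(v)$, so the game is $1/D$-mixing. ■

Next we record how the two properties of a game are used. Suppose that we have weights $x_{u,a}\ge0$ and a threshold $T>0$. Put $m_u=\sum_ax_{u,a}$, and call $u$ *light* if $m_u\le T$. For an edge $(u,v,\pi)$ and $b\in\Gamma$, let
$$w_{u,\pi}(b)=\sum_{a:\pi(a)=b}x_{u,a}$$
if $u$ is light, and let $w_{u,\pi}(b)=0$ otherwise.

**Lemma 2.3** *In a $\delta$-mixing game of value at most $\delta$, the following hold.*

1. *If $h:X\to[0,1]$ and $H(v)=\mathbb E[h(u)\mid v]$, then $\mathbb E\,|H(v)-\mathbb Eh|\le\sqrt\delta$.*
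2. *If $(u,v,\pi)$ and $(u',v,\pi')$ are independent random edges at a random $v$, then $\mathbb E\langle w_{u,\pi},w_{u',\pi'}\rangle\le T^2\delta$.*

**Proof:** By Cauchy–Schwarz and mixing,
$$\operatorname{Var}H=\operatorname{Cov}\big(h(u),\mathbb E[H(v)\mid u]\big)\le\sqrt{\operatorname{Var}h\cdot\delta\operatorname{Var}H}.$$
Hence $\operatorname{Var}H\le\delta$, which gives the first part.

For the second part, label the vertices independently. A light $u$ receives label $a$ with probability $x_{u,a}/T$. A right vertex $v$ picks a random edge $(u',v,\pi')$ and receives label $b$ with probability $w_{u',\pi'}(b)/T$. Assign all leftover probability arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E\langle w_{u,\pi},w_{u',\pi'}\rangle/T^2$, and it is at most $\delta$. ■

### 2.2 The Reduction

**Proof of Theorem 2.1:** Write $\varphi=\varphi_{s,g}$. The number $\Phi_{s,g}(\rho)$ is the minimum of $\mathbb E\varphi(Z)$ over finitely supported random variables $Z\in[0,1]$ with mean $\rho$. Take a minimizer, shift a little probability to its largest value, and round its values up slightly. This gives a $Z$ with rational values and probabilities such that
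$$\mathbb EZ\ge\rho,\qquad\mathbb E\varphi(Z)<\Phi_{s,g}(\rho)+\eta/3 .$$
Choose an integer $k\geq 2$ such that
$$\big(1-(1-z/k)^{kg}\big)^s\le\varphi(z)+\eta/3\quad\text{for all }z\in[0,1].$$
Then choose $T$ large and $\delta$ small, so that
$$\frac{skg}{T}+(sk)^2T^2\delta+sk\sqrt\delta\le\eta/3. \tag{1}$$

Take a $\delta$-game for $\psi$ from Lemma 2.2. Create a unit-cost set $S_{u,a}$ for each $u\in X$ and $a\in\Sigma_u$, and put $B=|X|$. The scenarios are the outcomes of the following experiment, with their probabilities.

1. Draw $v$, and then $sk$ independent edges $(u_{ij},v,\pi_{ij})$ at $v$, for $i\in[s]$ and $j\in[k]$.
2. Independently draw a value $z$ of $Z$.
3. Color each $b\in\Gamma$ independently. It gets each color $j\in[k]$ with probability $z/k$, and stays uncolored with probability $1-z$.

Every scenario has $s$ elements of its own. Its $i$th element belongs to $S_{u,a}$ exactly when there is a $j$ such that $u=u_{ij}$ and $\pi_{ij}(a)$ has color $j$. Since $s$, $k$ and $|\Gamma|$ are bounded by constants, the instance has polynomial size.

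Suppose that a labeling $(a_u),(b_v)$ satisfies all edges, and buy the sets $S_{u,a_u}$. If $b_v$ has color $j$, then for each $i$ the set bought at $u_{ij}$ covers element $i$. The reliability is therefore at least $\mathbb EZ\ge\rho$.

Conversely, suppose that the value is at most $\delta$, and consider a collection of at most $gB$ sets. Let $x$ be its indicator vector and $L_u=\{a:x_{u,a}=1\}$. Then $m_u=|L_u|$ has mean at most $g$.

Call the outcome of step 1 *good* if every $u_{ij}$ is light and the $sk$ sets $\pi_{ij}(L_{u_{ij}})$ are pairwise disjoint. By Markov's inequality and Lemma 2.3(2), it fails to be good with probability at most $skg/T+(sk)^2T^2\delta$.

Fix a good outcome and a value $z$, and put $h_z(u)=(1-z/k)^{m_u}$. The $s$ elements are covered independently, since they depend on the colors of disjoint sets of labels. Element $i$ is missed with probability
$$\prod_j(1-z/k)^{|\pi_{ij}(L_{u_{ij}})|}\ \ge\ \prod_jh_z(u_{ij}).$$
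The edges are independent given $v$. So the good outcomes contribute at most
$$\mathbb E\prod_{i=1}^s\Big(1-\prod_{j=1}^kh_z(u_{ij})\Big)=\mathbb E_{z,v}\big(1-H_z(v)^k\big)^s \tag{2}$$
to the reliability, where $H_z(v)=\mathbb E[h_z(u)\mid v]$.

The function $t\mapsto(1-t^k)^s$ is decreasing and $sk$-Lipschitz on $[0,1]$. Jensen's inequality gives $\mathbb E_uh_z(u)\ge(1-z/k)^g$. By Lemma 2.3(1), the quantity (2) is therefore at most
$$\mathbb E_z\big(1-(1-z/k)^{kg}\big)^s+sk\sqrt\delta .$$
With (1), the reliability is at most $\mathbb E\varphi(Z)+2\eta/3<\Phi_{s,g}(\rho)+\eta$. ■

## 3 Optimality of Threshold Rounding

We now drop the bound on the scenario size, and show that the losses $\ln n$ and $1/\epsilon$ must multiply.

**Theorem 3.1** *Fix $0<\epsilon<\rho<1$ and $\eta\in(0,1)$. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm for* Explicit 1-CCSCP *always finds a collection with reliability at least $\rho_\epsilon$ and cost at most $(1-\eta)\frac{\ln n}{\epsilon}\mathsf{OPT}$.*

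We first obtain a gap that holds even against fractional solutions. A *fractional solution* is a vector $x\ge0$ indexed by $\mathcal S$, of cost $\sum_Sc_Sx_S$. It satisfies a scenario $A$ if $\sum_{S\ni e}x_S\ge1$ for all $e\in A$. Its reliability is defined as before.

**Lemma 3.2** *Fix $s\ge2$. Let $\tau,z\in(0,1)$, where $z$ is a dyadic rational with denominator $\Delta$, and put $\delta=(\tau z^s/(2s^2))^2$. From a $\delta$-game $G$ for $\psi$ one can construct, in time $\mathrm{poly}(|G|,\Delta)$, an instance with equal costs and pairwise disjoint scenarios of $s$ elements such that:*

1. *if $\psi$ is satisfiable, some collection of cost 1 has reliability at least $z$;*
2. *otherwise, for every $g\geq 0$, each fractional solution of cost $g$ has reliability at most $(gz)^s+\tau$.*

**Proof:** Embed $\Gamma$ in a smallest field of characteristic 2 with at least $\max(|\Gamma|,\Delta)$ elements. Fix a subset of the field of density $z$. Pick a uniformly random polynomial of degree less than $s$, and let $W\subseteq\Gamma$ consist of the labels that it maps into this subset. The events $b\in W$ have probability $z$ and are $s$-wise independent.

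The sets are the $S_{u,a}$, each of cost $1/|X|$. A scenario consists of a random $v$, independent edges $(u_i,v,\pi_i)$ at $v$ for $i\in[s]$, and an independent $W$. It has $s$ elements of its own, and the $i$th lies in $S_{u,a}$ exactly when $u=u_i$ and $\pi_i(a)\in W$. A labeling of value 1 gives a collection of cost 1 that satisfies the scenario whenever $b_v\in W$. This proves the first part.

For the second part, let $x$ have cost $g$, so that $\mathbb Em_u=g$. Set $T=1/z$ and $h(u)=\min(1,zm_u)$. Fix the edges of a scenario, write $w_i=w_{u_i,\pi_i}$, and let $J$ be the set of indices $i$ for which $u_i$ is light. If $x$ satisfies the scenario, then $\prod_{i\in J}\sum_{b\in W}w_i(b)\ge1$. By Markov's inequality, the probability of this over $W$ is at most
$$\sum_{(b_i)_{i\in J}}\Pr[\text{all }b_i\in W]\prod_{i\in J}w_i(b_i)\ \le\ \prod_{i=1}^sh(u_i)+T^{s-2}\sum_{i<i'}\langle w_i,w_{i'}\rangle .$$
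The first term on the right bounds the tuples of distinct labels, and the second bounds the remaining tuples.

Now average over the edges, with $H(v)=\mathbb E[h(u)\mid v]$. We have $\mathbb Eh\le gz$, so Lemma 2.3 bounds the reliability by
$$\mathbb EH(v)^s+s^2T^s\delta\ \le\ (gz)^s+s\sqrt\delta+s^2z^{-s}\delta\ \le\ (gz)^s+\tau. \qquad ■$$

**Changing the reliability.** Let $0\le\epsilon<z<\rho$. To *lift an instance from $z$ to $\rho$*, multiply all probabilities by $(1-\rho)/(1-z)$ and give the remaining probability to the empty scenario. Reliability $\mu$ becomes $1-(1-\mu)(1-\rho)/(1-z)$. In particular $z$ becomes $\rho$, and the new reliability is at least $\rho_\epsilon$ exactly when
$$\mu\ge\frac{z-\epsilon}{1-\epsilon}. \tag{3}$$

**Proof of Theorem 3.1:** Put $\beta=\eta/4$. Choose a dyadic $z$ with $\epsilon<z<\min(\rho,\epsilon/(1-\beta))$, and let $\mu_0=(z-\epsilon)/(1-\epsilon)$. Choose $s\geq 2$ with $(1-\beta)^s<\mu_0/2$. Apply Lemmas 2.2 and 3.2 with $\tau=\mu_0/2$, and lift from $z$ to $\rho$. Call the result $\mathcal I$, and let $n_1$ be its number of elements.

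If $\psi$ is satisfiable, then $\mathsf{OPT}(\mathcal I)\le1$. Otherwise, by (3), a fractional solution with reliability at least $\rho_\epsilon$ and cost $g$ has $(gz)^s\ge\mu_0/2$. Hence
$$g>(1-\beta)/z\ge(1-\beta)^2/\epsilon. \tag{4}$$

We use the set cover reduction of Dinur and Steurer [6] and Moshkovitz [16]. In polynomial time, it maps $\psi$ to an integer $K$ and a set system $(U_0,\mathcal S_0)$ with $n_0\ge M$ elements. If $\psi$ is satisfiable, then $K$ sets cover $U_0$. Otherwise every cover has at least $K'=(1-\beta)K\ln n_0$ sets. By padding $\psi$ we may assume $n_0\ge n_1^{1/\beta}$.

Replace the universe $U$ of $\mathcal I$ by $U\times U_0$, and each scenario $A$ by $A\times U_0$. The new sets are the products $S\times S'$ with $S'\in\mathcal S_0$, of cost $c_S$. There are $n=n_1n_0$ elements, and $\ln n_0\ge(1-\beta)\ln n$. If $\psi$ is satisfiable, the product of the two solutions shows that $\mathsf{OPT}\le K$.

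Suppose that $\psi$ is unsatisfiable, and let $\mathcal C$ have reliability at least $\rho_\epsilon$. Define
$$x_S=|\{S':S\times S'\in\mathcal C\}|/K'.$$
Whenever $\mathcal C$ covers $\{e\}\times U_0$, we have $\sum_{S\ni e}x_S\ge1$. So $x$ has reliability at least $\rho_\epsilon$ in $\mathcal I$, and its cost is $c(\mathcal C)/K'$. By (4),
$$c(\mathcal C)>(1-\beta)^4\,\frac{K\ln n}{\epsilon}\ge(1-\eta)\frac{\ln n}{\epsilon}K .$$
An algorithm as in the statement would therefore decide whether $\psi$ is satisfiable. ■

## 4 Strict and Nearly Strict Chance Constraints

### 4.1 Polylogarithmic Factors

**Theorem 4.1** *For every $C>0$ there is an $s$ such that, for every fixed $\rho\in(0,1)$,* Explicit 1-CCSCP *with scenarios of at most $s$ elements is NP-hard to approximate within $\log^CN$.*

**Proof:** Apply Lemma 3.2 with scenario size 2, with $z=\Theta(\log^{-c}M)$ a power of $1/2$, and with $\tau=z^2$. Then $\delta=z^8/64$, so Lemma 2.2 runs in polynomial time if $c>0$ is a small enough absolute constant.

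Add one new element to all the scenarios, covered only by a singleton set of cost 1. Call this instance $\mathcal I$. If $\psi$ is satisfiable, cost 2 suffices for reliability $z$. Otherwise, a fractional solution with positive reliability has cost $g\ge1$, and its reliability is at most
$$((g-1)z)^2+z^2\le(gz)^2. \tag{5}$$

Let $\mathcal I^t$ be the $t$-fold product of $\mathcal I$. Its sets and scenarios are Cartesian products, and their costs and probabilities multiply. If $\psi$ is satisfiable, cost $2^t$ suffices for reliability $z^t$. We claim that otherwise every fractional solution of cost $g$ has reliability at most $4^{t-1}(gz^t)^{3/2}$.

For $t=1$ this follows from (5), because $\min(1,y^2)\le y^{3/2}$. For $t>1$, write the solution as $(x_{S,S'})$, with $S$ from $\mathcal I$ and $S'$ from $\mathcal I^{t-1}$. Define
$$\bar x_S=\sum_{S'}c_{S'}x_{S,S'},\qquad d(A)=\min_{e\in A}\sum_{S\ni e}\bar x_S,$$
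where $A$ is a scenario of $\mathcal I$. For $\theta>0$, the vector $\bar x/\theta$ costs $g/\theta$ and satisfies each $A$ with $d(A)\ge\theta$. So (5) gives $\Pr[d(A)\ge\theta]\le(gz/\theta)^2$, and
$$\mathbb E\,d(A)^{3/2}\le\int_0^\infty\tfrac32\sqrt\theta\,\min\big(1,(gz/\theta)^2\big)\,d\theta=4(gz)^{3/2}.$$

Let $e$ attain the minimum in $d(A)$. The vector $y_{S'}=\sum_{S\ni e}x_{S,S'}$ has cost $d(A)$ in $\mathcal I^{t-1}$. It satisfies every $A'$ for which $x$ satisfies $A\times A'$. By induction, these $A'$ have total probability at most $4^{t-2}(d(A)z^{t-1})^{3/2}$. Averaging over $A$ proves the claim.

In the unsatisfiable case, reliability $z^t$ thus costs at least $4^{-t}z^{-t/3}$. Fix $t>3C/c$ and lift from $z^t$ to $\rho$. The instance has length $N=M^{O(t)}$ and scenarios of at most $3^t$ elements. The gap is at least $8^{-t}z^{-t/3}$, which exceeds $\log^CN$ for large $M$. ■

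### 4.2 Almost Polynomial Factors

Recall that $\kappa_s=(s-1)^{1-1/s}/s$.

**Theorem 4.2** *Fix $s\ge2$ and $\rho,\eta,\gamma\in(0,1)$. Let $\epsilon=\epsilon(N)$ be rational and computable in time $\mathrm{poly}(N)$, with $2^{-\log^{1-\gamma}N}\le\epsilon\le\rho/4$ for large $N$. Unless $\mathsf{NP}\subseteq\mathsf{QP}$, no polynomial-time algorithm always reaches reliability $\rho_\epsilon$ at cost at most*
$$(1-\eta)\,\kappa_s\,\epsilon^{-1+1/s}\,\mathsf{OPT}.$$
*This holds even for equal costs and pairwise disjoint scenarios of at most $s$ elements.*

A solution of reliability $\rho$ also reaches $\rho_\epsilon$. Taking $s=2$ and $\epsilon=2^{-\lfloor\log^{1-\gamma/2}N\rfloor}$ therefore gives the following.

**Corollary 4.3** *Fix $\rho,\gamma\in(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{QP}$,* Explicit 1-CCSCP *with at most two elements per scenario has no polynomial-time $2^{\log^{1-\gamma}N}$-approximation.*

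The proof needs games whose size grows much more slowly in $1/\delta$ than in Lemma 2.2.

**Lemma 4.4** *For $0<\delta\le1/2$ and $\ell=\log(4/\delta)$, a $\delta$-game for $\psi$ can be constructed in time $\exp(O(\log^2M\cdot\ell\log\ell))$.*

**Proof:** We start from the PCP theorem [1] and parallel repetition [19]. They turn $\psi$ into a 3CNF formula $\psi'$ of size $\mathrm{poly}(M)$, satisfiable exactly when $\psi$ is, with the following game. The first player's question $\omega_1$ is a list of $r$ random clauses. The second player's question $\omega_2$ lists a random variable from each. The players answer with $3r$ and $r$ bits, one per listed variable. They win if, in every coordinate, the clause is satisfied and the two answers agree. If $\psi$ is unsatisfiable, they win with probability at most $2^{-cr}$, for an absolute constant $c>0$. Put $\theta=\delta/4$, and choose $r=O(\ell)$ with $4\theta^{-2}2^{-cr}\le\delta/2$.

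*Encoding a question as a point.* Name the variables by points of $\{0,1\}^d$, where $d=O(\log M)$. Let $q_1,\dots,q_{3r}$ be the first $3r$ primes and $Q$ their product. Let $p$ be the least prime above $\max(2(2Q)^d,300d/\delta^2)$. For a question $\omega$, the Chinese remainder theorem gives a point $\zeta(\omega)\in\{0,\dots,Q-1\}^d$ that is congruent modulo $q_i$ to the $i$th variable of $\omega$, for each $i$. To *decode* an element of $\mathbb F_p$, take its representative in $(-p/2,p/2)$, and let the $i$th bit be 1 exactly when this integer is 1 modulo $q_i$.

The multilinear extension $F$ of an assignment has integer coefficients, and $|F(\zeta(\omega))|\le(2Q)^d<p/2$. Modulo $q_i$, the integer $F(\zeta(\omega))$ equals the value assigned to the $i$th variable. So $F(\zeta(\omega))\bmod p$ decodes to the assignment's answer to $\omega$.

*The game.* A left vertex consists of a question pair $(\omega_1,\omega_2)$, taken with its multiplicity, and two parametrized curves
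$$C_i(t)=\zeta(\omega_i)+t\alpha_i+t^2\beta_i,\qquad\alpha_i,\beta_i\in\mathbb F_p^d,\quad i=1,2.$$
A label is a pair $(P_1,P_2)$ of univariate polynomials of degree at most $2d$ such that $P_1(0)$ and $P_2(0)$ decode to winning answers. Labels exist, because every answer is the decoding of an integer in $[0,Q)$. For each $t_1,t_2\in\mathbb F_p^*$ there is an edge to the right vertex $(C_1(t_1),C_2(t_2))$, with projection $(P_1,P_2)\mapsto(P_1(t_1),P_2(t_2))$.

The size is $M^{O(r)}p^{O(d)}$, and $\log p=O(d\,\ell\log\ell)$. This gives the time bound. A satisfying assignment gives value 1, through the labels $(F\circ C_1,F\circ C_2)$ on the left and $(F(y_1),F(y_2))$ at the right vertex $(y_1,y_2)$.

*Mixing.* Take two independent edges at a random left vertex, with parameters $(t_1,t_2)$ and $(t_1',t_2')$ and right endpoints $v$ and $v'$. For fixed parameters, each endpoint is uniform. They are independent if $t_1\ne t_1'$ and $t_2\ne t_2'$. Hence every $f$ of mean zero satisfies
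$$\operatorname{Var}\big(\mathbb E[f(v)\mid u]\big)=\mathbb Ef(v)f(v')\le\frac2{p-1}\operatorname{Var}f\le\delta\operatorname{Var}f .$$

*Soundness.* Suppose that $\psi$ is unsatisfiable. Fix a labeling, and write $(b_1,b_2)$ for its two right-hand components. For a curve $C$ and a point $y$, let $\Lambda_1(C,y)$ consist of the polynomials of degree at most $2d$ that agree with $t\mapsto b_1(C(t),y)$ on at least a $\theta$ fraction of $\mathbb F_p^*$. Define $\Lambda_2(y,C)$ likewise from $t\mapsto b_2(y,C(t))$.

Each list has at most $2/\theta$ members. Indeed, distinct polynomials agree on a fraction at most $2d/(p-1)\le\theta^2/9$. So the agreement sets of $\lceil2/\theta\rceil\le3/\theta$ members would have a union of measure at least $2-\frac12$, which is impossible.

Take a random edge, put $y_i=C_i(t_i)$, and let $\mathcal E$ be the event that $P_1\in\Lambda_1(C_1,y_2)$ and $P_2\in\Lambda_2(y_1,C_2)$. The first membership is determined by the left vertex and $t_2$. When it fails, the edge is satisfied for less than a $\theta$ fraction of the choices of $t_1$. The second membership is symmetric. So the labeling satisfies at most a $2\theta+\Pr[\mathcal E]$ fraction of the edges.

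The tuple $R=(t_1,t_2,\beta_1,\beta_2,y_1,y_2)$ is independent of the question pair, and $C_i$ is determined by $R$ and $\omega_i$. Let the two players share $R$. Player $i$ computes the $i$th list, picks a random member if there is one, and answers with the decoding of its value at 0. They win with probability at least $(\theta/2)^2\Pr[\mathcal E]$. Thus $\Pr[\mathcal E]\le\delta/2$, and the value is at most $\delta$. ■

**Proof of Theorem 4.2:** Define $N$ by $\log N=\lceil\log M\rceil^{\lceil3/\gamma\rceil}$. Let $\epsilon=\epsilon(N)$ and $z_0=s\epsilon/(s-1)$. Choose a dyadic $z\in[z_0,(1+\eta/2)z_0]$ with denominator $O(1/\epsilon)$. Then $\epsilon<z\le3\epsilon<\rho$.

Apply Lemmas 4.4 and 3.2 with $\tau=\eta z_0/(4s)$, and lift from $z$ to $\rho$. Since $1/\delta=\mathrm{poly}(1/\epsilon)$, the instance has length
$$\exp\big(O(\log^{1-\gamma/3}N\cdot\log\log N)\big)=N^{o(1)}.$$
Pad it to length $N$.

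If $\psi$ is satisfiable, then $\mathsf{OPT}\le1$. Otherwise, note that $\kappa_s\epsilon^{-1+1/s}=(z_0/s)^{1/s}/z_0$. Before lifting, a collection that costs at most $1-\eta$ times this amount has reliability at most
$$\big((1-\eta)(1+\eta/2)\big)^s\,\frac{z_0}s+\tau\ <\ \frac{z_0}s\ =\ z_0-\epsilon\ \le\ \frac{z-\epsilon}{1-\epsilon}.$$
By (3), it does not reach $\rho_\epsilon$ after lifting. An algorithm as in the statement would thus decide $\psi$ in time $\mathrm{poly}(N)=2^{\mathrm{polylog}\,M}$. ■

We do not know whether Corollary 4.3 holds under $\mathsf P\ne\mathsf{NP}$ alone. By Lemma 3.2, it would suffice to construct $\delta$-games with $\delta=2^{-\log^{1-\gamma}M}$ in polynomial time for every $\gamma>0$.

## A Matching Upper Bounds

We round the linear relaxation used by Goyal and Ravi [10]:
$$\begin{aligned}
\min\ &\textstyle\sum_Sc_Sx_S\\
&\textstyle\sum_{S\ni e}x_S\ge z_i\qquad\forall i,\ \forall e\in A_i\\
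&\textstyle\sum_ip_iz_i\ge\rho\\
&0\le x_S,z_i\le1 .
\end{aligned}$$

**Theorem A.1** *Let $g\ge1$ and $\eta\in(0,1)$, and let $r\ge1$ be an integer. For scenarios of at most $s$ elements, a randomized algorithm running in time $N^{O(r)}$ returns a collection of cost at most $(1+\eta)g\,\mathsf{OPT}$ and expected reliability at least $\Phi_{s,g}(\rho)-\exp(-\eta^2gr/3)$.*

**Proof:** For every collection $\mathcal H$ of at most $r$ sets, solve the relaxation with $x_S=1$ on $\mathcal H$. If $|\mathcal H|<r$, set all other $x_S$ to zero. If $|\mathcal H|=r$, set to zero those other $x_S$ for which $S$ costs more than the cheapest member of $\mathcal H$. Keep the cheapest feasible solution, and let $V$ be its value. One choice of $\mathcal H$ consists of the $r$ most expensive sets of an optimum, or all of them if there are fewer. Hence $V\le\mathsf{OPT}$.

Buy each set independently with probability $\min(1,gx_S)$. Each element of $A_i$ is covered with probability at least $1-\exp(-gz_i)$. These events are increasing, so by Harris's inequality $A_i$ is satisfied with probability at least $\varphi_{s,g}(z_i)$. The envelope $\Phi_{s,g}$ is convex, nonnegative and zero at 0, so it is nondecreasing. The expected reliability is therefore at least
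$$\sum_ip_i\Phi_{s,g}(z_i)\ge\Phi_{s,g}(\rho).$$

The expected cost is at most $gV$. The sets of $\mathcal H$ are bought with certainty, and every other set in the support costs at most $V/r$. By the Chernoff bound, the cost exceeds $(1+\eta)gV$ with probability at most $\exp(-\eta^2gr/3)$. In that event, return the empty collection. ■

**Corollary A.2** *Fix $s\ge2$ and $\rho,\eta\in(0,1)$. For all sufficiently small $\epsilon$ and scenarios of at most $s$ elements, a randomized polynomial-time algorithm has expected reliability at least $\rho_\epsilon$ and cost at most $(1+\eta)^2\kappa_s\epsilon^{-1+1/s}\,\mathsf{OPT}$.*

**Proof:** Apply Theorem A.1 with $r=1$ and $g=(1+\eta)\kappa_s\epsilon^{-1+1/s}$. Put
$$\epsilon'=\max_{z\ge0}\big(z-(gz)^s\big)=(\kappa_s/g)^{s/(s-1)}\le\epsilon/(1+\eta).$$
We claim that $\varphi_{s,g}(z)\ge z-\epsilon'(1-z)-o(\epsilon)$ uniformly on $[0,1]$ as $\epsilon\to0$. Let $z_1=(2/g)^{s/(s-1)}=O(\epsilon)$, and consider three ranges.

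1. For $z\le z_1$ we have $gz=o(1)$ and $(gz)^s=O(\epsilon)$. So $\varphi_{s,g}(z)\ge(gz)^s-o(\epsilon)\ge z-\epsilon'-o(\epsilon)$, and $\epsilon'z=o(\epsilon)$.
2. For $z_1\le z\le2^{-s}$ we have $\varphi_{s,g}(z)\ge2^{-s}\min(1,gz)^s\ge z$.
3. For $z\ge2^{-s}$ we have $\varphi_{s,g}(z)\ge1-s\exp(-g2^{-s})=1-o(\epsilon)$.

The claimed lower bound is affine in $z$, so it also holds for $\Phi_{s,g}$. Since $\exp(-\eta^2g/3)=o(\epsilon)$, the expected reliability is at least $\rho-(1-\rho)\epsilon'-o(\epsilon)$. For small $\epsilon$ this is at least $\rho-(1-\rho)\epsilon\ge\rho_\epsilon$. ■
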